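# A Logarithmic Lower Bound on Sparse Sequential Monte Carlo Guidance in Masked Diffusion, Sharp for Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse guidance makes Sequential Monte Carlo (SMC) cheaper by guiding only $K$ of the $T$ denoising steps. VISTA (Kim et al., 2026) chooses these steps separately for each reward. We ask how far any such choice can go. We study masked diffusion with one token per step, exact values and multinomial resampling, for rewards whose maximum is at most $e^L$ times their mean. The sampler has $N=e^{\beta L}$ particles, where $\beta$ is bounded away from one, $T/L\to\infty$, and $N$ is superpolynomial in $L\log T$. For every pretrained model with token probabilities bounded below, we construct one reward on which every schedule, even an adaptive one, needs asymptotically
$$K^*=\frac{\log(T/L)}{\log\frac1{1-\beta}}$$
guided steps. This holds for the base proposal, the optimal proposal, and proposals comparable to them. For finite-order Markov models, when $\beta$ is not too small, one geometric schedule attains $(1+o(1))K^*$ for all such rewards. In that setting, tuning does not improve even the leading constant of the worst-case budget. We also give an example where VISTA's schedule needs exponentially many particles in $L$, while a geometric schedule within the same budget needs polynomially many.

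## 1 Introduction

Reward-guided generation aims to sample from a pretrained distribution reweighted by a positive function $R$. If $\max R$ is at most $e^L$ times the mean of $R$, it suffices to generate $O(e^L)$ samples and resample once at the end. SMC avoids this cost by resampling throughout denoising, but it must evaluate a value function every time it does so.

Sparse guidance lies between these two methods. Kim et al. [1] propose VISTA, which selects $K$ guided steps from warmup runs by minimizing a bound on the deviation from the fully guided path. Their analysis has infinitely many particles. In that limit a single final correction is already exact, and they identify finite-particle effects as a direction for future work.

This leaves a basic question: with $N$ particles, how few guided steps can a scheduler use? The splitting heuristic suggests cutting a rare event of probability $e^{-L}$ into $K$ stages of probability $e^{-L/K}$. On that reasoning, $N=e^{L/2}$ would need about two well-placed steps.

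We show that about $\log_2(T/L)$ steps are needed in the worst case. A reward can have many modes, each of which becomes visible at its own number of remaining masks. A guided step helps only the modes that are partly resolved at that moment.

Our contributions, starting with the main one, are as follows. All use the idealized sampler of Section 3.

1. **A lower bound for every soft model and every scheduler.** In the regime of Definition 3.3, every model with token probabilities bounded below has a reward on which $\rho K^*$ guided steps leave total variation error at least $\frac{1-\sqrt\rho}{1+\sqrt\rho}-o(1)$. The scheduler may know the reward, adapt to the particles, and use any admissible proposal, including the optimal one (Theorem 4.1).

2. **A matching schedule without warmup.** For weakly dependent Markov random fields of bounded degree, including finite-order Markov chains, a geometric schedule with $(1+o(1))K^*$ steps has vanishing error on every reward of strength $L$. This uses the same softness and regime, together with $\log(1/\beta)=o(\log(T/L))$ (Theorem 4.2).

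3. **An exponential gap for the VISTA objective.** For a conjunction of independent bits and a budget $K\ll\sqrt{T/L}$, maximizing the exact VISTA objective saves at most a factor $O(K^8)$ in particles over final-only resampling (Proposition 5.1).

## 2 Related Work

**Sparse Guidance.** The closest work is [1], which bounds the infinite-particle path deviation of a schedule and gives no lower bound. Gleich and Schmidler [2] also evaluate weights only at a fixed subset of times.

**Finite-Particle Analysis.** Chatterjee and Diaconis [3] determine the sample size of a single importance sampling step. Marion et al. [4] bound SMC error through distances between consecutive targets. Golowich et al. [5] and Zhu and Lu [6] analyze reward-guided SMC with guidance at every step. Their lower bounds concern particles or queries, mostly under imperfect values. We bound the number of guided times, with exact values.

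**Unmasking Schedules and Critical Windows.** Monotone information profiles and geometric grids are used to control the factorization error of parallel unmasking [7, 8, 9]. That error is absent here. Random codebooks and hidden informative noise levels give query lower bounds for diffusion sampling with approximate scores [10, 11, 12]. In particular, [12] superposes codebooks at many scales. We also superpose codebooks, but nothing is hidden from the scheduler and the pretrained model is not ours to choose.

**Borrowed Techniques.** We use Feynman–Kac unbiasedness [13], the entropy telescoping behind the pinning lemma [14], and entropic independence [15]. We also use the decomposition of a sparse random set into small clusters [16] and Marton's coupling method [17].

| Analysis | Sparse schedules | Finite $N$ | Lower bound on guided steps |
|---|---|---|---|
| VISTA [1] | ✓ | × | × |
| Every-step SMC [5, 6] | × | ✓ | × |
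| This paper | ✓ | ✓ | ✓ |

## 3 Preliminaries

### 3.1 Reference Reverse Process

Let $p$ be a distribution on $\Sigma^T$, with $|\Sigma|\ge2$. The state $x_t$ has a set $M_t$ of $t$ masked positions, so $x_T$ is fully masked and $x_0$ is clean. A reference step picks $i\in M_t$ uniformly and draws its token from the conditional marginal $p^i(\cdot\mid x_t)$. We also write $p$ for this kernel and for its path law. Logarithms are natural unless marked.

**Definition 3.1.** The model is **$\theta$-soft** if every token has conditional probability at least $\theta$ given all the other tokens. It is **$\kappa$-entropically independent**, for $\kappa\ge1$, if for every state $x_t$ and every law $\mu$ on its masked tokens,
$$\sum_{i\in M_t}\mathrm{KL}\big(\mu^i\,\|\,p^i(\cdot\mid x_t)\big)\le\kappa\,\mathrm{KL}\big(\mu\,\|\,p(\cdot\mid x_t)\big).$$

The lower bound uses only softness.

### 3.2 Reward-Tilted Target

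For $R>0$, let $Z=\mathbb E_pR(x_0)$ and define the normalized value
$$W_t=\mathbb E_p[R(x_0)\mid x_t]/Z .$$
This is $V_t/Z$ in the notation of [1]. The target is $\pi_0^*=W_0\,p$, and the optimal kernel is $p(x_t\mid x_{t+1})W_t/W_{t+1}$. A reward has **strength $L$** if $\max R\le e^LZ$.

### 3.3 Sparse SMC and Proposal Families

**Algorithm 1 (Sparse SMC).** Start $N$ particles at $x_T$ with equal weights, and set $t_0=T$. For stages $k=1,\dots,K$:

1. Choose a guided time $t_k<t_{k-1}$ and a proposal $q$ that reveals one token.
2. Create $N$ particles independently. Each selects a parent in proportion to the current weights, follows $p$ down to time $t_k+1$, and takes one step from $q$. Its weight is
$$w_k=\frac{p(x_{t_k}\mid x_{t_k+1})}{q(x_{t_k}\mid x_{t_k+1})}\cdot\frac{W_{t_k}}{W_{t_{k-1}}}.$$

Finally, select a particle in proportion to its weight and complete it using $p$.

The **error** is the total variation distance between the output law and $\pi_0^*$. With a fixed schedule, Algorithm 1 is the sparse sampler of [1] with exact values, and $K$ is their $T'$. In an **adaptive** schedule, the choices in step 1 may depend on $p$, $R$, extra randomness and all earlier particles. The run may also stop guiding early. This includes every warmup-based rule.

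**Definition 3.2.** A proposal is **admissible** if
$$q(x_t\mid x_{t+1})\ge N^{-1/2}\,p(x_t\mid x_{t+1})\min\{1,W_t/W_{t+1}\}.$$

SMC-base ($q=p$) and the optimal kernel are admissible. So is any gradient proposal within a factor $\sqrt N$ of either.

**Definition 3.3.** Put
$$\beta=\frac{\log N}{L},\qquad D=\log\frac TL,\qquad \lambda=\log\frac1{1-\beta},\qquad K^*=\frac D\lambda .$$
The **sparse regime** is a limit $T\to\infty$, with $L\ge1$ and $N$ depending on $T$, in which
$$T/L\to\infty,\qquad \frac{\log N}{\log(L\log T)}\to\infty,\qquad \limsup\beta<1 .$$
Model constants such as $\theta$ and $\kappa$ stay fixed.

For example, $e^L=T^2$ and $N=T$ give $K^*=(1+o(1))\log_2T$.

## 4 The Threshold for Guided Steps

### 4.1 A lower bound for all schedules

**Theorem 4.1.** *Fix $\theta>0$ and $\rho\in(0,1)$. In the sparse regime, for all large $T$, every $\theta$-soft model has a reward $R$ of strength $L$ and a set $\mathcal E\subset\Sigma^T$ with the following properties.*

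1. *$R$ is constant outside $\mathcal E$ and at least $e^{L/2}$ times larger on $\mathcal E$. Moreover, $\pi_0^*(\mathcal E)\ge\frac1{1+\sqrt\rho}$.*
2. *For every adaptive schedule with at most $\rho K^*$ guided steps and admissible proposals,*
$$\Pr(\text{output}\in\mathcal E)\le\frac{\sqrt\rho}{1+\sqrt\rho}+o(1).$$

*Hence the error is at least $\frac{1-\sqrt\rho}{1+\sqrt\rho}-o(1)$, uniformly over models and schedules.*

The proof is in Appendices A.2 and A.3. We build a reward for which, at any single time, at most about a $1/K^*$ fraction of target paths have $W_t$ between $N^{o(1)}$ and $N^{1+o(1)}$. One stage can multiply a particle's value by only about $N$. A successful lineage must therefore be in this window at some guided time.

The theorem limits the fraction of high-reward outputs, so it also applies to validity rates. If $K=o(\log(T/L))$, the worst-case error tends to one for every fixed $\beta<1$. Such budgets do not improve the particle exponent of final-only resampling.

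### 4.2 A matching schedule

A **geometric step of rate $\delta$** sets
$$t_k=\max\{0,\ t_{k-1}-\lceil\delta(t_{k-1}+L)\rceil\}.\tag{1}$$
We repeat such steps until time $0$ has been guided.

**Theorem 4.2.** *Let $p$ be $\theta$-soft and $\kappa$-entropically independent, and use SMC-base.*

*(a) Let $L\ge4$ and $e^{-L}\le\varepsilon<1$. Rate $\delta=1/L$ gives $K\le\lceil L\log(1+T/L)\rceil$ guided steps. If $N\ge3e^{12\kappa/\theta}K^2\varepsilon^{-6}$, the error is at most $5\varepsilon$ for every reward of strength $L$.*

*(b) Suppose also that $p$ is a Markov random field on a graph of bounded degree. In the sparse regime with $\log(1/\beta)=o(D)$, there is a schedule of $(1+o(1))K^*$ geometric steps whose error is $o(1)$, uniformly over rewards of strength $L$.*

The proof is in Appendix A.4. The schedule in (b) uses rate $(1-o(1))\beta$, with a smaller rate near the two ends. It depends on the reward only through the bound $L$. Markov chains of fixed order with transition probabilities bounded below satisfy all the model hypotheses (Lemma A.8).

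For these models and fixed $\beta$, the two theorems locate a sharp threshold. Solving $K=K^*$ for the number of particles gives
$$\log N=L\big(1-(L/T)^{1/K}\big).$$

### 4.3 Computational cost

Algorithm 1 uses $NK$ value evaluations. Under the hypotheses of Theorem 4.2, the following suffice for a small constant error.

| Schedule | Guided steps | Particles |
|---|---|---|
| Final step only | $1$ | $O(e^L)$ |
| Theorem 4.2(b) | $(1+o(1))K^*$ | $e^{\beta L}$ |
| Theorem 4.2(a) | $K=O(L\log T)$ | $O(K^2)$ |
| Every step, by [5, Theorem 3.2] | $T$ | $O(T^2)$ |

## 5 An Example for the VISTA Objective

### 5.1 A conjunction of independent bits

With exact warmup statistics, VISTA maximizes
$$S(\mathcal G)=\sum_{t\in\{0,\dots,T-1\}\setminus\mathcal G}\mathbb E_{\pi^*}[V_{t^+}],\qquad t^+=\min\{s\in\mathcal G\cup\{T\}:s\ge t\},$$
over schedules $\mathcal G$ of size $K$.

**Proposition 5.1.** *Let $p$ be uniform on $\{0,1\}^T$, let $\mathcal E$ be the event that the first $\ell$ bits are one, and let $R=4^{-\ell}+\mathbf 1_{\mathcal E}$. This reward has strength $\ell\log2$, and $\pi_0^*(\mathcal E)\ge1-2^{-\ell}$. If $K\ge1$ and $T\ge128\,\ell(K+1)^2$, then for every maximizer of $S$ and any proposals,*
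$$\Pr(\text{output}\in\mathcal E)\le2N\,(16(K+1))^8\,2^{-\ell}.$$

The proof is in Appendix A.5.

### 5.2 Discussion

Take $\ell=\lfloor T^{1/4}\rfloor$ and the budget of Theorem 4.2(a). The geometric schedule needs $O(\sqrt T\log^2T)$ particles. VISTA's schedule needs $2^\ell/\mathrm{poly}(T)$.

The gap arises because $S$ measures values on a linear scale. Here they are negligible until almost all $\ell$ bits are revealed, so VISTA starts guiding after every particle has already failed. The particle cost depends on increments of the logarithm of the value.

## 6 Limitation

First, the sampler is idealized. It reveals one token per step from exact conditionals, uses exact values, and resamples multinomially. The lower bound does not cover backtracking or separate guided times for different particles.

Second, the threshold is asymptotic. It does not depend on $\theta$, but the convergence rate does, and $\theta$ is very small for language models.

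Third, the upper bound requires weak dependence. Models with long-range dependence may need more than $K^*$ steps. The threshold is also a worst case over rewards, so tuning can still help on a particular task.

## 7 Conclusion

In the sparse regime, every soft masked diffusion model has a reward that forces about $K^*$ guided steps on Algorithm 1 with admissible proposals. For Markov models and $\beta$ not too small, a fixed geometric schedule attains this budget. In that setting, no scheduler can improve its leading constant.

## References

[1] J. Kim, Z. Lee, S. Choi, K. Kim. Value-informed schedule trimming for accelerated sequential Monte Carlo guidance in discrete diffusion. arXiv:2610.20669.

[2] A. Gleich, S. Schmidler. Multilevel and sequential Monte Carlo for training-free diffusion guidance. arXiv:2601.21104.

[3] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

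[4] J. Marion, J. Mathews, S. Schmidler. Finite sample bounds for sequential Monte Carlo and adaptive path selection using the $L_2$ norm. arXiv:1807.01346.

[5] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. Foster, A. Krishnamurthy. Reject, resample, repeat. arXiv:2603.07887.

[6] Y. Zhu, Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381.

[7] H. Lavenant, G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544.

[8] S. Chen, K. Cong, J. Li. Optimal inference schedules for masked diffusion models. arXiv:2511.04647.

[9] M. Wainwright. The data geometry of masking diffusion. arXiv:2608.13520.

[10] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[11] S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.

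[12] Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.

[13] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[14] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[15] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence I. arXiv:2106.04105.

[16] Z. Chen, K. Liu, E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. *STOC*, 2021.

[17] K. Marton. Bounding $\bar d$-distance by informational divergence. *Ann. Probab.*, 1996.

[18] D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

[19] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

# Appendix A: Theoretical Details

## A.1 Background

The process $W_T=1,W_{T-1},\dots,W_0$ is a $p$-martingale. The target path law $\pi^*$ has density $W_0$ with respect to $p$, so $1/W_t$ is a $\pi^*$-martingale. Under both laws, the unmasking order is uniform and independent of $x_0$.

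Put $c_1=\log\frac1{1-\theta}$ and $c_2=\log\frac1\theta$. By averaging, softness holds under any partial conditioning, so every token has surprisal in $[c_1,c_2]$. The value $W_t$ is the average of the values obtained by revealing any one fixed masked position. Therefore every one-token step satisfies
$$W_{t-1}\le W_t/\theta.\tag{2}$$

Write $Q=L\log T$. In the sparse regime, $L\to\infty$, $Q=N^{o(1)}=e^{o(L)}$, and $\beta\le\lambda=O(\beta)$. Also $K^*\to\infty$ and $K^*=o(Q)$.

We use two standard martingale inequalities.

- **Ville.** A nonnegative martingale started at $1$ exceeds $C$ with probability at most $1/C$.
- **Freedman [18].** Suppose a martingale starts at $0$, has increments bounded by $b$ in absolute value, and has total conditional variance at most $v$. Then it leaves $[-s,s]$ with probability at most $2\exp(-s^2/(2v+2bs/3))$.

Each particle carries its ancestral path. Let $\gamma_0=1$, and let $\nu_0$ be the point mass at $x_T$. For a function $\varphi$ of the path down to $t_k$, define
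$$\nu_k(\varphi)=\frac{\gamma_{k-1}}N\sum_{n=1}^N\frac{w_k^{(n)}\varphi^{(n)}}{W_{t_k}^{(n)}},\qquad\gamma_k=\nu_k(W_{t_k}).$$
A particle selected by weight has law $\nu_k(W_{t_k}\,\cdot)/\gamma_k$.

Let $\mathcal F_{k-1}$ contain the first $k-1$ stages and the choice of $t_k$ and $q$. Let $P_k$ be the reference transition from $t_{k-1}$ to $t_k$, acting on path functions. If guidance stops early, all these sequences are frozen.

**Lemma A.1.** *Let $\varphi_k$ be path functions determined by $\mathcal F_{k-1}$, and let the proposals be admissible.*

*(i) The variables $U_k=\nu_k(\varphi_k)-\nu_{k-1}(P_k\varphi_k)$ are martingale differences. In particular, $\gamma_k$ is a martingale.*

*(ii) Suppose $0\le\varphi_k\le W_{t_k}$, and $\varphi_k=0$ whenever $w_k>\Omega$. Then for $0<s\le1\le C$,*
$$\Pr\Big(\max_{k\le K}\Big|\sum_{l\le k}U_l\Big|>s,\ \max_k\gamma_k\le C\Big)\le2\exp\Big(-\frac{Ns^2}{3KC^2\Omega}\Big).$$

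*Proof.* Given $\mathcal F_{k-1}$, the terms $z=w_k\varphi_k/W_{t_k}$ are i.i.d. Given the parent, the factor $p/q$ makes their mean $P_k\varphi_k/W_{t_{k-1}}$. Averaging over the parent gives $\mathbb Ez=\nu_{k-1}(P_k\varphi_k)/\gamma_{k-1}$, which proves (i).

In (ii), $0\le z\le\Omega$ and $\mathbb Ez\le1$, so $\operatorname{Var}z\le\Omega$. Reveal the particles one at a time, and stop after the first stage with $\gamma_k>C$. The increments are at most $C\Omega/N$ and the total variance is at most $KC^2\Omega/N$. Apply Freedman's inequality. ∎

## A.2 Construction of the reward

Fix a $\theta$-soft model in the sparse regime. Set
$$\eta=\min\{D,L\}^{-1/10},\qquad b=\log(Q^{14}N),\qquad\lambda'=-\log(1-be^{3\eta}/L).$$
Then $\lambda'=(1+o(1))\lambda$. Choose a constant $c_3>0$ with $c_3\le e^{-3\eta-\lambda'}$ for large $T$. Choose an integer constant $C_0$ with
$$e^{C_0-2}\ge\max\{2/c_1,\ 2c_2/c_3\}.$$

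Let $h(t)$ be the expected surprisal, under $p$, of the token revealed from $x_t$. Conditioning reduces entropy, so $h$ is nondecreasing in $t$. It takes values in $[c_1,c_2]$.

Call an integer $j$ **good** if $[e^{j-C_0},e^{j+C_0}]\subset[L/c_1,T]$ and $h$ varies by at most $\eta^3$ on this interval. There are $D-O(1)$ integers satisfying the first condition. Each increment of $h$ lies in at most $2C_0+1$ of the intervals, so only $O(\eta^{-3})$ integers fail the second. The number of good integers is thus $D'=(1-o(1))D$.

A **random mode** is generated as follows.

1. Draw $y$ uniformly from $\bigcup_{j\text{ good}}[j,j+1)$. Include each position in a set $A$ independently with probability $a=Le^{-y}<1$.
2. Independently set $\ell=Le^{-\eta(1+\zeta)}$, where $\zeta$ is the sum of two independent uniform variables on $[0,1]$.
3. Include each word of $\Sigma^A$ in a codebook $\mathcal C$ independently with probability $e^{-\ell}$.

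Define $g(x_0)=e^\ell\mathbf 1\{x_0^A\in\mathcal C\}$ and $g_t=\mathbb E_p[g\mid x_t]$.

We first show that surprisal grows almost linearly at good scales, whatever the dependence in $p$. Let $H_m$ be the total surprisal of the next $m$ tokens revealed after $x_t$, and let
$$\bar h=-\frac1t\sum_{i\in M_t}\log p^i(x_0^i\mid x_t).$$

**Lemma A.2.** *If $|\log t-j|\le C_0-1$ for some good $j$, and $1\le m\le L/c_1$, then*
$$\mathbb E_p|H_m-m\bar h|\le m\eta^3+2+c_2\sqrt m .$$

*Proof.* We have $m\le t/e$, and $[t-m,t]$ lies in the interval of $j$. Let $G_m$ be the sum of $-\log p^i(x_0^i\mid x_t)$ over the next $m$ revealed positions. Then
$$\mathbb E(G_m-H_m)=\sum_{r=0}^{m-1}\big(h(t)-h(t-r)\big)\le m\eta^3 .$$
The variable $e^{H_m-G_m}$ is the ratio of the product of the marginals to the joint law, so it has mean one. Hence $\mathbb E(H_m-G_m)_+\le1$, and $\mathbb E|G_m-H_m|\le m\eta^3+2$.

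Given $x_0$ and $M_t$, the sum $G_m$ is formed by sampling without replacement. Its mean is $m\bar h$ and its variance is at most $mc_2^2$. The triangle inequality finishes the proof. ∎

**Lemma A.3.** *Let $\omega_g(t)=\mathbb E_p[g_t\mathbf 1\{Q^2<g_t\le Q^{14}N\}]$. Averaging over the mode, $\mathbb E\,\omega_g(t)\le(1+o(1))/K^*$ uniformly in $t$.*

*Proof.* **Reduction to surprisal.** By the tower property, the leading factor $g_t$ can be replaced by $g(x_0)$. Thus $\mathbb E\omega_g(t)$ is the probability of $Q^2<g_t\le Q^{14}N$ when the word $x_0^A$ is forced into $\mathcal C$ and everything else keeps its law.

In that experiment,
$$g_t=e^{\ell-H}+g',\qquad H=-\log p(x_0^{A\cap M_t}\mid x_t),$$
where $g'\ge0$ comes from the other words and $\mathbb Eg'\le1$.

We have $g'\le Q^2-1$ except with probability $O(Q^{-2})$. In that case the event requires $\ell-b\le H\le\ell$, and hence $\ell e^{-\lambda'}\le H\le\ell$. Since $\ell$ is independent of $H$,
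$$\mathbb E\omega_g(t)\le O(Q^{-2})+\mathbb E\psi(\log H),\qquad\psi(z)=\Pr(z\le\log\ell\le z+\lambda'),$$
with $\psi(-\infty)=0$.

The density of $\log\ell$ is $\eta^{-2}$-Lipschitz. Therefore $\psi$ is $\lambda'\eta^{-2}$-Lipschitz, and $\int\psi=\lambda'$. Also $\psi(\log H)=0$ unless $c_3L\le H\le L$.

Given $a$, the size $|A\cap M_t|$ is binomial with parameters $t$ and $a$. Given that this size is $m$, the set is a uniform $m$-subset of $M_t$. So $H$ has the law of $H_m\in[c_1m,c_2m]$, regardless of $a$. Let $\mathcal M$ be the set of integers $m\le t$ in $[c_3L/c_2,L/c_1]$. Then
$$\mathbb E\psi(\log H)=\sum_{m\in\mathcal M}\Pr(|A\cap M_t|=m)\,\mathbb E\psi(\log H_m).\tag{3}$$

**Times far from good scales.** For $t=0$ the sum is empty. Suppose $|\log t-j|>C_0-1$ for every good $j$. Then $|\log t-y|>C_0-2$, so $ta\ge2L/c_1$ or $ta\le c_3L/(2c_2)$. By the Chernoff bound, (3) is $e^{-\Omega(L)}=o(1/Q)$.

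**Times near a good scale.** The density of $a$ is at most $1/(D'a)$. Hence
$$\Pr(|A\cap M_t|=m)\le\frac1{D'}\int_0^1\binom tm a^{m-1}(1-a)^{t-m}\,da=\frac1{D'm}.$$
Both $H_m$ and $m\bar h$ are at least $c_1m$. For $m\in\mathcal M$, Lemma A.2 therefore gives
$$\mathbb E\big|\psi(\log H_m)-\psi(\log(m\bar h))\big|=O\big(\lambda'\eta^{-2}(\eta^3+L^{-1/2})\big)=o(\lambda').$$
For each value of $\bar h$, compare the $m$-th term below with the integral over $[m-1,m]$. The Lipschitz bound gives
$$\sum_{m\in\mathcal M}\frac{\psi(\log(m\bar h))}m\le\int_0^\infty\psi(\log(z\bar h))\frac{dz}z+O\Big(\frac{\lambda'}{\eta^2L}\Big)=(1+o(1))\lambda'.$$
Since $\sum_{m\in\mathcal M}1/m=O(1)$, the sum (3) is at most $(1+o(1))\lambda'/D'=(1+o(1))/K^*$. ∎

**Lemma A.4.** *Fix $f\in(0,1)$ and put $u=Q^4$. For large $T$, there are a reward and a set $\mathcal E$ with $W_0=f$ outside $\mathcal E$, with $e^{L/2}\le W_0\le e^L$ on $\mathcal E$, and with*
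$$\omega:=\max_t\mathbb E_p\big[W_t\mathbf 1\{u<W_t\le u^2N\}\big]\le\frac{1-f+o(1)}{K^*}.$$

*Proof.* Given $A$ and $\ell$, the mass $\mathbb E_pg$ has mean one and variance at most
$$e^\ell\max_zp(x_0^A=z)\le e^{L-c_1|A|}.$$
Since $Ta\ge Le^{C_0-1}\ge2eL/c_1$, we have $|A|\ge2L/c_1$ with probability $1-o(1)$. Thus $\mathbb E_pg\to1$ in probability.

Replace $g$ by zero whenever $\mathbb E_pg>2$. The expected mass is now $1-o(1)$, and Lemma A.3 still holds. The mass and all the $\omega_g(t)$ lie in $[0,2]$.

Draw $J=\lceil Q^5\rceil$ independent modes $g^1,\dots,g^J$. By Hoeffding's inequality, the averages of these $T+2$ quantities are all within $Q^{-2}$ of their means, except with probability $2(T+2)e^{-Q/2}=o(1)$. Fix such a draw, and let $\bar m=1+o(1)$ be its average mass. Define
$$R=W_0=f+\frac{1-f}{J\bar m}\sum_{j=1}^Jg^j,\qquad\mathcal E=\Big\{\sum_jg^j>0\Big\}.$$
The bounds on $W_0$ follow from $Le^{-3\eta}\le\ell\le Le^{-\eta}$, together with $\eta L\to\infty$ and $J=e^{o(L)}$.

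Let $B=\{u<W_t\le u^2N\}$, so that $p(B)\le Q^{-4}$. On $B$, every $g_t^j$ is at most $J\bar mu^2N/(1-f)\le Q^{14}N$. Separating the case $g_t^j\le Q^2$ gives
$$\mathbb E_p[W_t\mathbf 1_B]\le Q^{-4}+\frac{1-f}{\bar m}\Big(Q^{-2}+\frac1J\sum_j\omega_{g^j}(t)\Big)\le\frac{1-f+o(1)}{K^*}.\qquad∎$$

## A.3 The lower bound

*Proof of Theorem 4.1.* Use Lemma A.4 with $f=\sqrt\rho/(1+\sqrt\rho)$. Then $\pi_0^*(\mathcal E)\ge1-f$, which proves the first claim.

Let $K=\lfloor\rho K^*\rfloor$ and define
$$X=\nu_K\big(W_{t_K}\mathbf 1\{W_{t_K}>u\}\big).$$
A state with value at most $u$ reaches $\mathcal E$ under $p$ with probability at most $ue^{-L/2}$. Hence
$$\Pr(\text{output}\in\mathcal E)\le\mathbb E[X/\gamma_K]+o(1).\tag{4}$$

Call a partial path **calm** if all its values, including those at unguided times, are at most $u^2$. Since $W\ge f$, admissibility bounds the weight of a calm particle by $\sqrt N(u^2/f)^2=N^{1/2+o(1)}$.

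We apply Lemma A.1(ii) with this weight bound, $C=Q$ and $s=Q^{-2}$. Its failure bound is $2\exp(-N^{1/2-o(1)})$, and $\Pr(\max_k\gamma_k>Q)\le1/Q$. Since $\log T=N^{o(1)}$, we may apply it to $T+1$ sequences of functions simultaneously, with total failure probability $o(1)$.

**Step 1: no particle gains much in one stage.** Given its parent, a particle has $\mathbb EW_{t_k+1}=W_{t_{k-1}}$. By (2) and Markov's inequality,
$$\Pr(W_{t_k}>uN\,W_{t_{k-1}})\le\frac1{\theta uN}.$$
With probability at least $1-K/(\theta u)=1-o(1)$, this happens to no particle.

**Step 2: the low-reward mass survives.** Let
$$\varphi_k=f\cdot p\big(\max_sW_s\le u\ \big|\ \text{path down to }t_k\big).$$
This function is at most $W_{t_k}\mathbf 1\{W_{t_k}\le u\}$ and vanishes on paths that are not calm. It satisfies $P_k\varphi_k=\varphi_{k-1}$, and $\varphi_0\ge f(1-1/u)$ by Ville's inequality. By Lemma A.1, with probability $1-o(1)$,
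$$\gamma_K\ge X+\nu_K(\varphi_K)\ge X+f-o(1).\tag{5}$$

**Step 3: no time becomes favorable during the run.** For a path, let $\sigma$ be the first stage $k$ with $W_{t_k}>u$, or $\infty$ if there is none. For each fixed $t<T$ and $s\ge t$, put
$$\Psi^t(x_s)=\mathbb E_p\big[W_t\mathbf 1\{u<W_t\le u^2N\}\mid x_s\big]\le W_s .$$
Define
$$\varphi_k^t=\mathbf 1\{t_k>t,\ \sigma>k,\ \text{calm down to }t_k\}\,\Psi^t(x_{t_k}).$$
The indicator only decreases along a path, so $P_k\varphi_k^t\le\varphi_{k-1}^t$. Also $\varphi_0^t\le\omega$. Let $\mathcal H_k$ be the event that $\nu_k(\varphi_k^t)\le\omega+Q^{-2}$ for every $t$. By Lemma A.1, all the $\mathcal H_k$ hold with probability $1-o(1)$.

**Step 4: each guided step collects little mass.** Define
$$X'=\sum_{k=1}^K\mathbf 1_{\mathcal H_{k-1}}\,\nu_K\big(W_{t_K}\mathbf 1\{\sigma=k,\ W_{t_k}\le u^2N\}\big).$$
Steps 1 and 3 give $X\le X'$ with probability $1-o(1)$.

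Unused stages contribute zero. For the others, apply Lemma A.1(i) from stage $K$ back to stage $k-1$. The $k$-th term has expectation
$$\mathbb E\Big[\mathbf 1_{\mathcal H_{k-1}}\mathbf 1\{\text{stage }k\text{ is used}\}\,\nu_{k-1}\big(\mathbf 1\{\sigma>k-1\}\Psi^{t_k}\big)\Big].$$
Calm paths contribute at most $\omega+Q^{-2}$, because $\mathcal H_{k-1}$ covers every possible choice of $t_k$.

On the remaining paths, $\sigma>k-1$ gives $\Psi^{t_k}\le u$. Apply Lemma A.1(i) to the conditional $p$-probability that $\max_sW_s>u^2$. With Ville's inequality, this gives $\mathbb E\,\nu_{k-1}(\mathbf 1\{\text{not calm}\})\le u^{-2}$. Therefore
$$\mathbb EX'\le K(\omega+Q^{-2}+u^{-1})\le\rho(1-f)+o(1).$$

The function $x\mapsto x/(x+f)$ is bounded, increasing and concave. By (4), (5) and Jensen's inequality,
$$\Pr(\text{output}\in\mathcal E)\le\frac{\rho(1-f)}{\rho(1-f)+f}+o(1)=\frac{\sqrt\rho}{1+\sqrt\rho}+o(1).\qquad∎$$

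## A.4 The geometric schedule

**Lemma A.5.** *Use SMC-base with a fixed schedule ending at $t_K=0$. Let $F$ be the event that $W_{t_k}/W_{t_{k-1}}\le\Omega$ for all $k$. For every $\varepsilon\in(0,1)$, the error is at most*
$$\pi^*(F^c)+2\varepsilon+2\exp\Big(-\frac{N\varepsilon^4}{3K\Omega}\Big).$$

*Proof.* By Lemma A.1(i), $\pi_0^*(B)=\mathbb E[\gamma_K\mathbf 1\{\text{output}\in B\}]$ for every set $B$. The error is therefore at most $\mathbb E(\gamma_K-1)_+=\mathbb E(1-\gamma_K)_+$.

Apply Lemma A.1(ii) to $\varphi_k=\mathbb E_p[W_0\mathbf 1_F\mid\text{path down to }t_k]$, with $s=\varepsilon$ and $C=1/\varepsilon$. It gives
$$\gamma_K\ge\nu_K(\varphi_K)\ge\pi^*(F)-\varepsilon,$$
except with probability $\varepsilon+2\exp(-N\varepsilon^4/(3K\Omega))$. ∎

From now on, probabilities and expectations are under $\pi^*$ unless marked. Put $\mu=\pi_0^*$ and
$$\xi_t=W_{t-1}/W_t,\qquad Y_t=L-\log W_t\ge0 .$$
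The drift of $\log W$ is
$$d_t=\mathbb E[\log\xi_t\mid x_t]=\frac1t\sum_{i\in M_t}\mathrm{KL}\big(\mu^i(\cdot\mid x_t)\,\|\,p^i(\cdot\mid x_t)\big).$$
The density of $\mu(\cdot\mid x_t)$ with respect to $p(\cdot\mid x_t)$ is $W_0/W_t\le e^{Y_t}$. So their KL divergence is at most $Y_t$, and entropic independence gives
$$d_t\le\kappa Y_t/t.\tag{6}$$

**Lemma A.6.** *Fix a schedule with $K$ stages and $\alpha,\varepsilon\in(0,1]$. Put $c=(1+\alpha)\theta^{-\alpha}$ and $L_\varepsilon=L+\log(1/\varepsilon)$. With probability at least $1-2\varepsilon$, every stage from $t$ to $t'\ge1$ has the following property. If $d_r\le\kappa'Y_r/r+e_r$ for $t'<r\le t$, where $\kappa'\ge1$ and $e_r\ge0$, then*
$$\log\frac{W_{t'}}{W_t}\le c\kappa'L_\varepsilon\Big(1-\frac{t'}t\Big)+c\sum_{t'<r\le t}e_r+\frac{\log(K/\varepsilon)}\alpha .$$

*Proof.* For $0<z\le1/\theta$ and $0<\alpha'\le\alpha$,
$$z^{1+\alpha'}-1-(1+\alpha')(z-1)\le\alpha'c\,(z\log z-z+1).$$
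Indeed, both sides vanish to first order at $z=1$, and their second derivatives are ordered. Take $p$-expectations at $z=\xi_r$, which is allowed by (2). This gives
$$\mathbb E[\xi_r^{\alpha'}\mid x_r]=\mathbb E_p[\xi_r^{1+\alpha'}\mid x_r]\le e^{\alpha'cd_r}.$$

Let $a_r=t'/(r-1)\le1$ and use $\alpha'=\alpha a_r$ at step $r$. Markov's inequality and a union bound show that, with probability at least $1-\varepsilon$, every stage satisfies
$$\sum_ra_r\log\xi_r\le c\sum_ra_rd_r+\frac{\log(K/\varepsilon)}\alpha.\tag{7}$$
Ville's inequality for $1/W$ gives $\max_rY_r\le L_\varepsilon$ with probability at least $1-\varepsilon$.

Since $Y_{r-1}=Y_r-\log\xi_r$, telescoping $Y_r/r$ gives
$$Y_t-Y_{t'}=\Big(1-\frac{t'}t\Big)Y_t+\sum_ra_r\Big(\log\xi_r-\frac{Y_r}r\Big).$$
Insert (7) and the bound $cd_r-Y_r/r\le(c\kappa'-1)L_\varepsilon/r+ce_r$. The claim follows from $\sum_ra_r/r=1-t'/t$. ∎

Now let $p$ be a Markov random field of maximum degree $\Delta$. Let $e_t$ be the part of $d_t$ that comes from positions with a masked neighbor. The other masked tokens are independent under $p(\cdot\mid x_t)$, so their marginal divergences sum to at most the joint divergence. Thus
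$$d_t\le Y_t/t+e_t.\tag{8}$$
The next lemma removes $\kappa$ from the leading constant.

**Lemma A.7.** *If $\Lambda$ is sufficiently large in terms of $\theta$ and $\Delta$, then $\mathbb E\sum_{t\le T/\Lambda}e_t=O_{\theta,\Delta}(L/\Lambda)$.*

*Proof.* For $S\subset M$, let $I_S(M)$ be the $\mu$-average of the KL divergence between the conditional laws of $x^S$ given $x^{M^c}$ under $\mu$ and under $p$. Put $\varpi_t=1/\big(t\binom Tt\big)$. Then
$$\sum_{M\ne\emptyset}\varpi_{|M|}\sum_{j\in M}I_j(M)=\mathbb E\sum_td_t=\mathbb E\log W_0\le L.\tag{9}$$

Let $S$ be a connected component of $M$ of size $s\ge2$. For $i\in S$, we claim that
$$I_i(M)\le I_S(M)\le\theta^{-s}\sum_{j\in S}I_j\big((M\setminus S)\cup\{j\}\big).\tag{10}$$
The first inequality is data processing. The second is the Holley–Stroock comparison, as follows. Under the uniform law on $\Sigma^S$, entropy tensorizes:
$$\operatorname{Ent}\phi\le\sum_j\mathbb E\operatorname{Ent}_j\phi,$$
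where $\operatorname{Ent}_j$ is entropy in coordinate $j$. Each term is an infimum of integrals of the nonnegative function $\phi\log(\phi/z)-\phi+z$. The infimum is over positive constants $z$ on the left, and over positive functions of the other coordinates on the right. The conditional $p$-probabilities on $\Sigma^S$ lie in $[\theta^s,1]$, so changing the measure costs a factor of at most $\theta^{-s}$. Taking $\phi$ to be the conditional density of $\mu$ proves (10).

For $|M|\le T/\Lambda$ and $M'=(M\setminus S)\cup\{j\}$, the identity $\varpi_t/\varpi_{t-1}=(t-1)/(T-t+1)$ gives
$$\varpi_{|M|}\le(2/\Lambda)^{s-1}\varpi_{|M'|}.$$
The triple $(M',j,S)$ determines $M$. At most $\Delta^{2(s-1)}$ connected sets of size $s$ contain $j$, since each is traced by a walk of length $2(s-1)$. Summing (10) and using (9),
$$\mathbb E\sum_{t\le T/\Lambda}e_t\le L\sum_{s\ge2}s\,\theta^{-s}\Big(\frac{2\Delta^2}\Lambda\Big)^{s-1}=O(L/\Lambda).\qquad∎$$

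*Proof of Theorem 4.2.* Every step (1), except possibly the last, multiplies $t+L$ by at most $1-\delta$.

**Part (a).** This observation gives the bound on $K$. A stage starting at $t>L$ has $1-t'/t\le3/L<1$. Apply Lemma A.6 with (6), $\alpha=1$ and $L_\varepsilon\le2L$. With probability at least $1-2\varepsilon$, all such stages satisfy
$$W_{t'}/W_t\le\Omega:=e^{12\kappa/\theta}K/\varepsilon .$$
A stage starting at $t\le L$ has length at most two, so (2) gives the same bound. By Lemma A.5, the error is at most $4\varepsilon+2e^{-1/\varepsilon}\le5\varepsilon$.

**Part (b).** Fix a small constant $\tau\in(0,1/2)$. Put $\Lambda=D/\beta$, so that $\Lambda\to\infty$ and $\log\Lambda=o(D)$. Use rate $(1-\tau)\beta$ for stages starting in $[\Lambda L,T/\Lambda]$. Elsewhere use rate $\delta_0=\beta/(4(\kappa+c_2))$.

The number of stages of the first kind is at most
$$1+\frac D{-\log(1-(1-\tau)\beta)}=(1+O(\tau)+o(1))K^*.$$
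There are $O(1+\log\Lambda/\delta_0)=o(K^*)$ other stages.

Take $\varepsilon=1/Q$ and $\alpha=\sqrt{\log Q/\log N}$ in Lemma A.6. Then $c\to1$, $L_\varepsilon=(1+o(1))L$, and $\log(K/\varepsilon)/\alpha=o(\log N)$.

Since $L/\Lambda=(\log N)/D$, Lemma A.7 gives $\sum_{t\le T/\Lambda}e_t\le(\log N)/\sqrt D$ with probability $1-o(1)$. So with probability $1-o(1)$, the following bounds on $\log(W_{t'}/W_t)$ hold for all stages.

- If $t\in[\Lambda L,T/\Lambda]$, then $1-t'/t\le(1-\tau+o(1))\beta$. Using (8), the bound is $(1-\tau+o(1))\log N$.
- For any other $t>L$, we have $1-t'/t\le2\delta_0+1/L$. Using (6), the bound is $(\frac12+o(1))\log N$.
- If $t\le L$, inequality (2) gives the bound $c_2(2\delta_0L+1)\le(\frac12+o(1))\log N$.

Lemma A.5 with $\Omega=N^{1-\tau/2}$ now gives error $o(1)$. All estimates are uniform over the reward. Letting $\tau\to0$ sufficiently slowly completes the proof. ∎

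**Lemma A.8.** *Let $p$ be a Markov chain of order $k$ whose next-token probabilities, including the initial ones, are at least $\theta_0$. Then $p$ is a Markov random field of degree at most $2k$. It is $\theta$-soft with $\theta=\theta_0^{k+1}$, and $\kappa$-entropically independent with $\kappa=(1+k\theta^{-k})^2/\theta$.*

*Proof.* The first two claims follow from the factorization of $p$, in which each token appears in at most $k+1$ factors.

Condition on any state, and expose its masked tokens from left to right. Take two histories that differ only in the latest token, and couple their futures in blocks of $k$ consecutive positions. By softness, each block can be made to agree with probability at least $\theta^k$. After one agreeing block, the two futures have the same law and can be coupled identically.

The probability of disagreement at distance $j$ is thus at most $\chi_j=(1-\theta^k)^{\lceil j/k\rceil}$. These numbers satisfy $\sum_{j\ge0}\chi_j\le\Gamma:=1+k\theta^{-k}$.

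Let $\Phi=\sum_ia_i\mathbf 1\{x^i\in B_i\}$, with $a_i\ge0$. Its Doob martingale increment at position $r$ has range at most $\sum_ja_{r+j}\chi_j$. Hoeffding's lemma and Young's convolution inequality give, under the conditioned law,
$$\log\mathbb E_pe^{\Phi-\mathbb E_p\Phi}\le\Gamma^2\|a\|_2^2/8 .$$

For any law $\mu$, let $v_i$ be the total variation distance between $\mu^i$ and $p^i$. Choose $B_i$ with $\mu^i(B_i)-p^i(B_i)=v_i$, and set $a_i=4v_i/\Gamma^2$. The variational formula for KL gives $2\sum_iv_i^2\le\Gamma^2\,\mathrm{KL}(\mu\|p)$. Finally, $\mathrm{KL}(\mu^i\|p^i)$ is at most the chi-squared divergence, which is at most $2v_i^2/\theta$. ∎

## A.5 The VISTA example

*Proof of Proposition 5.1.* The claims on strength and target mass follow from $Z=2^{-\ell}+4^{-\ell}$.

Let $m_t$ count the masked positions among the first $\ell$, and put $v(t)=\mathbb E2^{-m_t}$. Then
$$\mathbb E_{\pi^*}V_t=\frac{\mathbb E_pV_t^2}Z=\frac{16^{-\ell}+2\cdot8^{-\ell}+2^{-\ell}v(t)}Z.$$
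The sum $S$ always has $T-K$ terms. We may therefore replace $\mathbb E_{\pi^*}V_t$ by $v(t)$ without changing the maximizers.

Sampling without replacement gives smaller exponential moments than sampling with replacement [19, Theorem 4]. Hence
$$v(t)\le e^{-\ell t/(2T)},\qquad\mathbb E2^{m_t}\le e^{\ell t/T}.$$
For $1\le t\le T/\ell$, Jensen's inequality under the size-biased law of $m_t$ gives
$$v(t-1)-v(t)=\mathbb E\Big[\frac{m_t}t2^{-m_t}\Big]\ge\frac\ell T\,2^{-1-\ell t/T}\ge\frac\ell{4T}.$$
The equality holds for all $t\ge1$, so $v$ is nonincreasing.

Let $t_1$ be the largest element of a maximizing schedule. Put
$$r=\Big\lfloor\frac T{2\ell(K+1)}\Big\rfloor\ge\frac T{4\ell(K+1)}.$$
One of the $K+1$ blocks $[2ri,2r(i+1))$, for $0\le i\le K$, contains no guided time. Move $t_1$ to the midpoint of that block.

Removing $t_1$ loses at most $t_1v(t_1)$. Inserting the midpoint deletes one term, which is at most $1$. It also raises $r$ terms by at least $r\ell/(4T)$ each, and lowers none. Optimality implies
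$$t_1v(t_1)\ge\frac{r^2\ell}{4T}-1\ge\frac T{128\,\ell(K+1)^2}.$$
With $y=\ell t_1/T$, this gives $2e^{-y/4}\ge ye^{-y/2}\ge1/(128(K+1)^2)$. Thus $e^y\le(16(K+1))^8$.

Down to time $t_1+1$, all particles follow $p$. Each is still compatible with $\mathcal E$ at that time with probability
$$2^{-\ell}\,\mathbb E2^{m_{t_1+1}}\le2\cdot2^{-\ell}e^y .$$
An output in $\mathcal E$ must descend from such a particle. A union bound over the $N$ particles completes the proof. ∎
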